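\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bl}{\bar{\sigma}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\HH}{H_{(\sigma,\mathbf{T})}}
\newcommand{\DD}{D_{(\sigma,\mathbf{T})}}
\newcommand{\Popt}{\tilde{P}^{[\lambda]}_X}

\title{Hierarchical Maximum Entropy via a Telescoping Product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asadi's hierarchical Gibbs variational principle identifies the distribution that maximizes a weighted sum of the entropies of successive coarse-grainings, minus a mean loss. It also gives the exact deficit of every other distribution. We give a short proof. The distribution built by the renormalization-group procedure has one density at each level, and the product of these densities, raised to their weights, telescopes to a constant times the Boltzmann factor. The principle is the expected logarithm of this identity. The proof uses no conditional entropy, no chain rule for entropy and no single-level variational principle. It treats Shannon, differential and relative entropy together, and it allows infinite values. It also supplies exponents that are missing from the partition function in the original statement.
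\end{abstract}

\section{Introduction}\label{sec:intro}
\subsection{Background}
Among the distributions with a prescribed mean loss, entropy is largest at the Gibbs--Boltzmann distribution \cite{jaynes}. The reason takes one line. If $\tilde P$ has density $\tilde p=e^{-\lambda L}/Z$, then averaging $\log\tilde p$ under a distribution $P_X$ gives
\[
H(X)-\lambda\E[L(X)]=\log Z-D(P_X\|\tilde P).
\]

Asadi \cite{asadi} extends this identity to a system observed at $d$ resolutions $X^{(1)},\dots,X^{(d)}$, each a function of the one before. Entropy and relative entropy are replaced by sums over the levels with weights $\sigma_1,\dots,\sigma_d$, and $\tilde P$ is built by alternating coarse-graining with renormalization. The resulting identity \cite[Theorem~7]{asadi} is the main theorem of that paper. Its proof is an induction that carries a growing sum of conditional relative entropies. It uses the single-level identity, the chain rule and its extension to mappings, an identity for escort distributions, and a conditional expansion of the hierarchical relative entropy.

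Related results have also been proved one level at a time. Asadi and Abbe \cite{aa-chaining,aa-multiscale} had found the optimizer earlier, using the chain rule. On finite product alphabets, Camilli, Contucci and Mingione \cite[Proposition~3]{ccm} maximize over one conditional distribution after another. In dimension theory, measures of this nested form go back to McMullen \cite{mcmullen} and to Kenyon and Peres \cite{kp}. Barral and Feng \cite{bf} and Feng \cite{feng} study their dynamical counterparts by optimizing first along the fibers of a factor map and then on the factor.

We show that the one-line argument works for all levels at once. The formula $\tilde p=e^{-\lambda L}/Z$ only has to be replaced by
\begin{equation}\label{eq:intro}
\prod_{i=1}^d \tilde p_i\bigl(x^{(i)}\bigr)^{\sigma_i}=\frac{e^{-\lambda L(x)}}{Z},
\end{equation}
where $\tilde p_i$ is the density of $\tilde P$ at level $i$.

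Relations of this shape are known in other settings. The closest is \cite[equation~(1.9)]{bf}, which holds up to bounded factors for weighted equilibrium states on full shifts and is obtained there after the variational principle. For graphical models on finite alphabets, a similar relation characterizes the stationary points of approximate free energies, under the names reparameterization \cite{wjw} and admissibility \cite[equation~(3)]{wym}. What we add is that \eqref{eq:intro} can be read directly from the renormalization procedure, on general alphabets and without any optimization, and that it yields the whole theorem.

\subsection{Contributions of the Paper}
\begin{enumerate}
\item We prove \cite[Theorem~7]{asadi} by one telescoping product and one expectation (Lemma~\ref{lem:product} and Theorem~\ref{thm:main}). The only tool is Bayes' rule. The only hypothesis is that the objects in the statement are defined.
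\item We correct the constant. If $Z_1,\dots,Z_d$ are the normalizers in the procedure, the partition function is $\prod_i Z_i^{\sigma_1+\dots+\sigma_i}$. With the printed constant $\prod_i Z_i$ the identity is false (Remark~\ref{rem:constant}). The optimizer and the deficit term are unchanged.
\item We obtain the relative entropy version, for which \cite[Section~6]{asadi} uses two further lemmas, as a special case of the same theorem.
\end{enumerate}

\subsection{Organization of the Paper}
Section~\ref{sec:prelim} fixes conventions and Section~\ref{sec:problem} recalls the optimization problem. Section~\ref{sec:rg} contains the proof and its consequences. Section~\ref{sec:relative} specializes to relative entropy, and Section~\ref{sec:conclusion} compares the argument with the original one.

\section{Preliminaries}\label{sec:prelim}
All spaces are standard Borel, all maps are measurable, and densities are chosen finite everywhere. We write $T_\#P$ for the image of a measure $P$ under $T$, and $gP$ for the measure with density $g$ with respect to $P$. If $P\ll R$, then $T_\#P\ll T_\#R$.

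\begin{definition}
Let $X\sim P$ take values in a space with a $\sigma$-finite reference measure $\nu$, and let $R$ be another distribution on that space. The entropy and the relative entropy are
\[
H(X):=-\E\Bigl[\log\frac{\dd P}{\dd\nu}(X)\Bigr],\qquad
D(P\|R):=\E\Bigl[\log\frac{\dd P}{\dd R}(X)\Bigr].
\]
We set $H(X):=-\infty$ if $P\not\ll\nu$, and $D(P\|R):=\infty$ if $P\not\ll R$.
\end{definition}

Counting measure gives Shannon entropy and Lebesgue measure gives differential entropy. The expectation defining $D$ always exists: with $r=\dd P/\dd R$, the negative part of $\log r(X)$ is at most $1/r(X)$, whose mean is at most $1$. By Jensen's inequality, $D(P\|R)\ge0$, with equality only when $P=R$. We call a finite sum of expectations \emph{defined} if each term exists in $[-\infty,\infty]$ and no two terms are opposite infinities. It then equals the expectation of the sum.

Given a distribution $P$ and a map $T$, put $U=T_\#P$. A \emph{disintegration} of $P$ along $T$ is a probability kernel $K$ such that $U(\dd y)K(y,\dd x)$ is the law of $(T(W),W)$ for $W\sim P$. One always exists on standard Borel spaces \cite[Theorem~6.3]{kallenberg}. We write $VK:=\int K(y,\cdot)\,V(\dd y)$.

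\begin{lemma}[Bayes' rule]\label{lem:bayes}
If $V=gU$ is a probability distribution, then $VK=(g\circ T)P$ and $T_\#(VK)=V$.
\end{lemma}
\begin{proof}
Multiplying the joint law above by $g(y)$ shows that $V(\dd y)K(y,\dd x)$ is the law of $(T(W),W)$ for $W\sim(g\circ T)P$. Take the two marginals.
\end{proof}

\section{Hierarchical Maximum Entropy}\label{sec:problem}
We use the setting of \cite{asadi}, with the reference measures made explicit. Fix spaces $\X_1,\dots,\X_d$ with $\sigma$-finite measures $\nu_1,\dots,\nu_d$, and maps $T_i:\X_i\to\X_{i+1}$ for $i<d$, denoted collectively by $\mathbf T$. For $x\in\X_1$, put $x^{(1)}:=x$ and $x^{(i+1)}:=T_i(x^{(i)})$. If $X\sim P_X$, then $P_{X^{(i)}}$ denotes the law of $X^{(i)}$. Fix also a loss $L:\X_1\to\mathbb R$ and weights $\sigma_1,\dots,\sigma_d>0$, with partial sums $\bl_i:=\sigma_1+\dots+\sigma_i$.

\begin{definition}
The hierarchical entropy and the hierarchical relative entropy are
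\[
\HH(X):=\sum_{i=1}^d\sigma_iH\bigl(X^{(i)}\bigr),\qquad
\DD(P_X\|Q_X):=\sum_{i=1}^d\sigma_iD\bigl(P_{X^{(i)}}\big\|Q_{X^{(i)}}\bigr).
\]
\end{definition}

The problem is to maximize $\HH(X)$ subject to $\E[L(X)]=\mu$. For $\lambda\in\mathbb R$, its Lagrangian is
\[
\LL_\lambda(P_X):=\HH(X)-\lambda\E[L(X)],
\]
where the last term is read as $0$ when $\lambda=0$.

\section{Renormalization Group}\label{sec:rg}
Algorithm~\ref{alg:rg} is the procedure of \cite{asadi,aa-multiscale}. We assume that it is \emph{well defined}, meaning that each density $u_i$ exists and $0<Z_i<\infty$ for all $i$. The statement in \cite{asadi} presupposes the same.

\begin{algorithm}[ht]
\caption{Renormalization Group}\label{alg:rg}
\begin{algorithmic}[1]
\State $Z_1\gets\int e^{-\lambda L/\sigma_1}\,\dd\nu_1$, \quad $p_1\gets e^{-\lambda L/\sigma_1}/Z_1$, \quad $P_1\gets p_1\nu_1$
\For{$i=1,\dots,d-1$}
\State $U_i\gets(T_i)_\#P_i$, \quad $u_i\gets\dd U_i/\dd\nu_{i+1}$
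\State $Z_{i+1}\gets\int u_i^{\bl_i/\bl_{i+1}}\,\dd\nu_{i+1}$, \quad $p_{i+1}\gets u_i^{\bl_i/\bl_{i+1}}/Z_{i+1}$, \quad $P_{i+1}\gets p_{i+1}\nu_{i+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

Let $K_i$ be a disintegration of $P_i$ along $T_i$. The candidate optimizer \cite[equation~(4.1)]{asadi} draws the coarsest level from $P_d$ and refines it with these kernels:
\begin{equation}\label{eq:candidate}
\tilde P_d:=P_d,\qquad \tilde P_i:=\tilde P_{i+1}K_i\quad(i<d),\qquad \Popt:=\tilde P_1.
\end{equation}
The partition function is
\begin{equation}\label{eq:Z}
Z(\lambda):=\prod_{i=1}^d Z_i^{\bl_i}.
\end{equation}

\begin{lemma}[Product formula]\label{lem:product}
Under $\Popt$, the law of $X^{(i)}$ is $\tilde P_i$. It has a density $\tilde p_i$ with respect to $\nu_i$, and for $\nu_1$-almost every $x$,
\begin{equation}\label{eq:product}
\prod_{i=1}^d\tilde p_i\bigl(x^{(i)}\bigr)^{\sigma_i}=\frac{e^{-\lambda L(x)}}{Z(\lambda)}.
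\end{equation}
\end{lemma}
\begin{proof}
The measures $P_{i+1}$ and $U_i$ have the same null sets. So if $\tilde P_{i+1}\ll P_{i+1}$, we may apply Lemma~\ref{lem:bayes} with $g=\tilde p_{i+1}/u_i$, taken to be $0$ where $u_i=0$. It gives $(T_i)_\#\tilde P_i=\tilde P_{i+1}$ and $\tilde P_i\ll P_i$, with
\begin{equation}\label{eq:bayes}
\tilde p_i=p_i\cdot\Bigl(\frac{\tilde p_{i+1}}{u_i}\circ T_i\Bigr).
\end{equation}
Descending from $\tilde p_d=p_d$, we get these conclusions for every $i<d$.

Since $\nu_1\ll P_1$ and $(T_i)_\#P_i\ll P_{i+1}$, the image of $\nu_1$ at each level $i$ is absolutely continuous with respect to $P_i$. Hence, for $\nu_1$-almost every $x$, all the numbers $p_i(x^{(i)})$ are positive. Fix such an $x$ and evaluate every density at the image of $x$ in its domain. The values $u_i$ and $\tilde p_i$ are then positive too, and
\[
\prod_{i=1}^d\tilde p_i^{\,\sigma_i}
=\tilde p_d^{\,\bl_d}\prod_{i<d}\Bigl(\frac{\tilde p_i}{\tilde p_{i+1}}\Bigr)^{\bl_i}
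=p_d^{\bl_d}\prod_{i<d}\Bigl(\frac{p_i}{u_i}\Bigr)^{\bl_i}
=p_d^{\bl_d}\prod_{i<d}\frac{p_i^{\bl_i}}{(Z_{i+1}p_{i+1})^{\bl_{i+1}}}
=\frac{(Z_1p_1)^{\sigma_1}}{Z(\lambda)}.
\]
The four steps use, in order, the definition of $\bl_i$, equation \eqref{eq:bayes}, line~4 of the algorithm, and cancellation. By line~1, the last numerator is $e^{-\lambda L(x)}$.
\end{proof}

\begin{theorem}[Hierarchical Gibbs variational principle]\label{thm:main}
For every distribution $P_X$ on $\X_1$ for which the left side is defined,
\begin{equation}\label{eq:main}
\HH(X)-\lambda\E[L(X)]=\log Z(\lambda)-\DD\bigl(P_X\big\|\Popt\bigr).
\end{equation}
\end{theorem}
\begin{proof}
If $P_X\not\ll\nu_1$, both sides are $-\infty$. Otherwise $P_X\ll\tilde P_1$, since $\tilde p_1>0$ almost everywhere by \eqref{eq:product}. Thus $P_{X^{(i)}}\ll\tilde P_i\ll\nu_i$ for every $i$. With $f_i:=\dd P_{X^{(i)}}/\dd\nu_i$, the logarithm of \eqref{eq:product} gives, almost surely,
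\begin{equation}\label{eq:pointwise}
-\sum_{i=1}^d\sigma_i\log f_i\bigl(X^{(i)}\bigr)-\lambda L(X)
=\log Z(\lambda)-\sum_{i=1}^d\sigma_i\log\frac{f_i(X^{(i)})}{\tilde p_i(X^{(i)})}.
\end{equation}
Take expectations.
\end{proof}

\begin{remark}\label{rem:infinite}
The right side of \eqref{eq:pointwise} always has an expectation, so the left side does too. If $\LL_\lambda(P_X)$ is not defined term by term, we read it as this single expectation when $P_X\ll\nu_1$, and as $-\infty$ otherwise. With this reading, \eqref{eq:main} holds for every $P_X$ without exception.
\end{remark}

\begin{remark}\label{rem:constant}
Setting $P_X=\Popt$ shows that only one constant can make \eqref{eq:main} true. In \cite[equation~(4.2)]{asadi} the partition function is printed as $\prod_iZ_i$, which differs from \eqref{eq:Z}. For example, take $d=2$, $\sigma=(1,1)$ and $L=0$, and let $T_1$ be the identity on $\{0,1\}$ with counting measure. Then $Z_1=2$, $Z_2=\sqrt2$, and $\Popt$ is uniform. Its hierarchical entropy is $\log4$, which equals $\log(Z_1Z_2^2)$ and exceeds $\log(Z_1Z_2)$. The discrepancy comes from two dropped factors in \cite{asadi}: $\sigma_1$ before $\log Z_1$ in the base case of the induction, and $1+\theta$ before $\log\tilde Z$ in Lemma~4.
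\end{remark}

The consequences drawn in \cite{asadi} now follow with the corrected constant.

\begin{corollary}\label{cor:max}
The maximum of $\LL_\lambda$ is $\log Z(\lambda)$, and it is attained only at $\Popt$.
\end{corollary}
\begin{proof}
The deficit in \eqref{eq:main} vanishes at $\Popt$. At any other $P_X$ it is at least $\sigma_1D(P_X\|\Popt)>0$.
\end{proof}

\begin{corollary}\label{cor:constraint}
Suppose that $\Popt$ has finite mean loss $\mu$ and finite entropy at every level. Then it is the unique maximizer of $\HH(X)$ subject to $\E[L(X)]=\mu$. Under the same constraint it is Pareto optimal: no distribution has larger entropy at one level and no smaller entropy at the others. If moreover the algorithm is well defined near $\lambda$ and $\log Z$ is differentiable at $\lambda$, then $(\log Z)'(\lambda)=-\mu$.
\end{corollary}
\begin{proof}
Under the constraint, $\HH(X)=\LL_\lambda(P_X)+\lambda\mu$, so Corollary~\ref{cor:max} gives the first claim. The second follows because the weights are positive. Finally, for $t$ near $\lambda$,
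\[
\log Z(t)\ge\LL_t\bigl(\Popt\bigr)=\log Z(\lambda)-(t-\lambda)\mu.
\]
Thus $\log Z(t)+t\mu$ has a local minimum at $t=\lambda$.
\end{proof}

\begin{remark}
Positive weights need not reach every Pareto optimal distribution, although this is asserted in \cite[Theorem~3]{asadi}. Take $d=2$, $L=0$, $\mu=0$ and counting measures, and let $T_1$ merge the points $1$ and $2$ of $\{1,2,3\}$. The uniform distribution is Pareto optimal, being the only maximizer of $H(X)$. But $\Popt$ gives $\{1,2\}$ and $\{3\}$ masses in the ratio $2^{\sigma_1/\bl_2}<2$. Theorem~\ref{thm:main} does not depend on that assertion.
\end{remark}

\section{Hierarchical Minimum Relative Entropy}\label{sec:relative}
Given a distribution $Q_X$ on $\X_1$, choose the reference measures $\nu_i:=Q_{X^{(i)}}$. Suppose that $U_i$ and $Q_{X^{(i+1)}}$ have densities $u$ and $q$ with respect to some common measure, and put $\theta=\bl_i/\bl_{i+1}$. Line~4 of Algorithm~\ref{alg:rg} then gives $P_{i+1}$ the density
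\[
\frac{(u/q)^\theta\,q}{Z_{i+1}}=\frac{u^\theta q^{1-\theta}}{Z_{i+1}}
\]
with respect to that measure. Algorithm~\ref{alg:rg} therefore becomes the generalized renormalization group \cite[Algorithm~2]{asadi}, with the same normalizers.

\begin{theorem}\label{thm:relative}
Let $\nu_i=Q_{X^{(i)}}$ and suppose that $\int e^{-\lambda L/\sigma_1}\,\dd Q_X<\infty$. Then Algorithm~\ref{alg:rg} is well defined. With $\Popt$ and $Z(\lambda)$ as in \eqref{eq:candidate} and \eqref{eq:Z},
\[
\DD(P_X\|Q_X)+\lambda\E[L(X)]=\DD\bigl(P_X\big\|\Popt\bigr)-\log Z(\lambda)
\]
whenever the left side is defined.
\end{theorem}
\begin{proof}
If $P_i\ll\nu_i$, then $U_i\ll(T_i)_\#\nu_i=\nu_{i+1}$, and $0<Z_{i+1}\le1$ by Jensen's inequality. So every step of the algorithm is well defined. For these reference measures $\HH(X)=-\DD(P_X\|Q_X)$, and the identity is \eqref{eq:main} multiplied by $-1$.
\end{proof}

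Corollaries~\ref{cor:max} and~\ref{cor:constraint} apply without change. In particular, the multiplier satisfies $(\log Z)'(\lambda)=-\mu$ here as well, which corrects the sign at the end of \cite[Section~6]{asadi}.

\section{Conclusion}\label{sec:conclusion}
The hierarchical Gibbs variational principle is proved in the same way as the classical one, by averaging the logarithm of a formula for the optimizer. Of the apparatus in \cite{asadi}, Lemmas~1, 2, 4 and~5 and the induction on the entropy functional are no longer needed. The summation by parts behind Corollary~6 there survives only as the first equality in our telescoping product, where it is an identity between positive numbers. The competing distribution $P_X$ is never disintegrated and enters only in the final expectation. For this reason infinite entropies cause no difficulty, and one proof serves for discrete, continuous and relative entropy.

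\end{document}
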